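# TIGHT MARKOV MESH AND ETH LOWER BOUNDS FOR LIKELIHOOD ESTIMATION OF LOW-TEMPERATURE GIBBS RANDOM FIELD IMAGES

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far Monte Carlo partition function estimation can be improved, in the worst case, for Gibbs random field images with bounded interactions. Our examples are second-order, non-homogeneous fields with 81 states per site, at any sufficiently low fixed temperature. First, we show unconditionally that importance sampling from a Markov mesh of range $r$ can require $\exp(\Omega(MN/r))$ samples on an $M\times N$ image, for every fixed scanning order, provided that $M$ and $N$ exceed a constant multiple of $r$. Second, under the randomized Exponential Time Hypothesis (ETH), every algorithm needs time $2^{\Omega(N)}$ on $N\times N$ images, even if it may err by a factor $e^{cN}$, for a small constant $c>0$. Both bounds are attained, up to constants in the exponent, by cutting the image into strips. Both follow from one construction, in which a strictly positive field carries order $N$ symbols across the image and enforces an arbitrary linear system on them. At zero temperature, the construction shows that the $2^{O(1/\delta)}$ cost of Baker's approximation scheme for planar independent sets is optimal under randomized ETH.

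## 1. Introduction

Likelihood calculations for a Gibbs random field (GRF) image require its partition function. Potamianos and Goutsias [1] divided the Monte Carlo estimators of this quantity into two classes. *Algorithms [A]* sample from one distribution, preferably a Markov mesh, and their cost is governed by an exponential complexity coefficient. *Algorithms [B]*, which include the method of Jerrum and Sinclair [2], use polynomially many Gibbs samples, each counted at unit cost. The analysis in [1] covers all second-order GRFs with bounded local transfer functions. It leaves two questions. How small can the complexity coefficient be made by using richer meshes? How much work can be hidden in one Gibbs sample?

Planar spin systems are known to be NP-hard, both at zero temperature [3] and, for approximation, at fixed temperature [4], [5]. These results do not give the exponent of the running time. For planar optimization problems, Baker [6] obtains relative error $\delta$ at a cost proportional to $2^{O(1/\delta)}$, and Marx [7] excludes $2^{O((1/\delta)^{1-\gamma})}$, for every $\gamma>0$, under ETH. The tight bounds of this kind that we know of assume the stronger Gap-ETH; see, e.g., [8]. Le [9] proves a $2^{\Omega(N)}$ bound for one class of representations of grid models, namely decomposable circuits. Markov mesh approximations are developed in [10], the choice of scanning order is studied in [11], and the memory needed for exact representation is found in [12]. We are not aware of an earlier sharp worst-case bound on the approximation error.

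The obstacle to sharp bounds is the boundedness of the interactions. With hard constraints, $N$ wires can cross an $N\times N$ image. At a fixed positive temperature, a thin wire breaks after a bounded distance, and thickening the wires leaves room for only about $N/\ln N$ of them. We remove this loss by protecting the wires jointly, with parity checks at all scales. The checks follow the iterated codes of Elias [13] and the matrix checksums of Huang and Abraham [14]. The repair of isolated errors follows Gács [15], who achieved reliable storage at positive density in a cellular automaton, and Durand, Romashchenko, and Shen [16]. Another thermally stable planar memory appears in [17]. Our application needs more than storage: the energy cost of violating a dense linear system must be proportional to the distance from its solutions. This property lets us use the observation of Bitansky et al. [18] that dense linear systems are exponentially hard to approximate under ETH.

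Section 2 contains notation and the upper bounds. In Section 3, we construct the field and prove a Peierls estimate for it. Section 4 treats Markov mesh algorithms, and Section 5 treats arbitrary algorithms. Section 6 summarizes the results and their limitations.

## 2. Partition Function and Markov Meshes

A second-order GRF on an $M\times N$ lattice, with $R$ states per site, has probability mass function

$$\pi(\mathbf h)=\frac1Z\prod_{i,j}\sigma_{ij}(h_{ij},h_{i-1,j},h_{i-1,j-1},h_{i,j-1}).\tag{1}$$

Arguments outside the lattice are given a fixed value. The *local transfer function* (LTF) satisfies $0<\sigma_{\min}\le\sigma_{ij}\le\sigma_{\max}$. We denote by $\mathcal G$ the class of GRFs with $R=81$ and $\sigma_{ij}=\exp(-U_{ij}/T)$, where every local energy $U_{ij}$ takes values in $\{0,1,\dots,7\}$. At a fixed temperature $T$, this class satisfies the boundedness assumption of [1].

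All lattice distances are measured in the maximum norm. A *Markov mesh of range $r$* is a positive probability mass function $P$ with the following property: in some fixed ordering of the sites, the conditional law of each site, given all earlier sites, depends only on those within distance $r$. The ordering and the conditional laws may be tailored to $\pi$. Given independent samples $\mathbf H_1,\dots,\mathbf H_K$ from $P$, *Algorithm [A-1]* of [1] returns the average $Z_P(K)$ of the weights $Z\pi(\mathbf H_k)/P(\mathbf H_k)$. Its complexity coefficient is

$$D_{IS}(\pi,P)=\frac1{MN}\ln\sum_{\mathbf h}\frac{\pi(\mathbf h)^2}{P(\mathbf h)}.\tag{2}$$

The upper bounds are standard. Put $\rho=\sigma_{\max}/\sigma_{\min}$. Cut the lattice into vertical strips of width at most $r$, and replace each factor of (1) that involves two strips by $\sigma_{\min}$. At most $MN/r$ factors change. The resulting field $P$ has independent strips, so it is a Markov mesh of range $r$ in raster order. Its partition function $Z'$ satisfies $Z'\le Z\le\rho^{MN/r}Z'$, and $\pi\le\rho^{MN/r}P$. Hence

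$$D_{IS}(\pi,P)\le\frac{\ln\rho}{r},\qquad \frac{|\ln Z-\ln Z'|}{MN}\le\frac{\ln\rho}{r}.\tag{3}$$

The transfer matrix method computes $Z'$ in $MN\,R^{O(r)}$ operations. For $r=N$, it computes $Z$ exactly.

By *randomized ETH* we mean the hypothesis that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_0\nu})$. By the sparsification lemma [19], one may equivalently let $\nu$ count variables and clauses together.

## 3. A GRF with Parity Checks at All Scales

Throughout, $\mathbb F$ is the field with three elements.

### A. Networks and their refinement.

A *network of width $w$* is a rectangular array of cells whose left and right boundaries are identified, so that it forms a cylinder. The number of columns is even and at least four. Every cell has four edges, and neighboring cells share an edge. Every cell $p$ has two $w\times w$ matrices $A_p,B_p$ over $\mathbb F$, at least one of which is zero. Some edges are *grounded*, including all those on the top and bottom boundaries.

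An *assignment* $u$ gives each edge a value in $\mathbb F^w$, with value zero on grounded edges. Let $x,x',y,y'$ be the values on the left, right, top, and bottom edges of $p$. The *equations* of $p$ are

$$x'=x+B_py,\qquad y'=y+A_px.\tag{4}$$

We write $(\partial u)_p=(x'-x-B_py,\ y'-y-A_px)$, and say that $u$ has a *defect* at $p$ if this pair is nonzero. An assignment without defects is a *solution*.

Let $m$ divide $w$, and split $x\in\mathbb F^w$ into $m$ symbols $x_1,\dots,x_m\in\mathbb F^{w/m}$. The *codeword* $\mathsf Ex$ is obtained by appending symbols $x_{m+1},x_{m+2}$ such that the odd-numbered symbols sum to zero, and so do the even-numbered ones. The map $\mathsf D$ deletes the last two symbols. We shall repeatedly use the following fact:

$$\text{a codeword supported on two consecutive positions is zero.}\tag{5}$$

The *$m$-refinement* of a network has width $w/m$. It replaces every cell $p$ by a *tile* of $(m+4)\times(m+4)$ cells, with rows $i$ and columns $k$ numbered $-1,0,1,\dots,m+2$. Rows and columns numbered $-1$ or $0$ are *check lanes*, and the others are *code lanes*. The matrices of cell $(i,k)$ are as follows:

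1. If $i,k\ge1$, they are the blocks $A=(\mathsf EA_p\mathsf D)_{ki}$ and $B=(\mathsf EB_p\mathsf D)_{ik}$.
2. If $i\ge1$, $k\le0$, and $i-k$ is even, then $A=I$.
3. If $i\le0$, $k\ge1$, and $i-k$ is even, then $B=I$.

All other matrices are zero. An edge on a side of the tile is grounded if it lies in a check lane, or if that side replaces a grounded edge. Edges inside the tile are not grounded.

Now let $w\ge8$ be a power of two. Let $J$ be the largest integer with $2^3\,2^4\cdots2^{J+2}\le w$. Put $m_j=2^{j+2}$ for $j<J$, and define $m_J$ by $m_1\cdots m_J=w$. Then $2^{j+2}\le m_j\le2^{2j+4}$ for every $j$.

Starting from a network $\mathcal N_J$ of width $w$, let $\mathcal N_{j-1}$ be the $m_j$-refinement of $\mathcal N_j$. The final network $\mathcal N_0$ has width one. A cell of $\mathcal N_j$ becomes a square of $\mathcal N_0$, called a *$j$-tile*, with side

$$\ell_j=\prod_{i\le j}(m_i+4).\qquad\text{In particular,}\quad w\le\ell_J\le w\prod_{i\ge1}(1+2^{-i})<3w.\tag{6}$$

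Thus all levels together enlarge the side by only a constant factor.

**Lemma 1:** *For each $j$, there is an injective linear encoding of edge values of $\mathcal N_j$ by vectors in $\mathbb F^{\ell_j}$, with the following properties.*

*(a) If an assignment of $\mathcal N_0$ has no defect in a $j$-tile, then the four sides of the tile carry encodings of values that satisfy (4) and vanish on grounded edges.*

*(b) Any four such values arise from a unique defect-free assignment of the tile, which depends linearly on them.*

*Proof:* By induction, it suffices to treat one refinement. A code lane is unchanged when it crosses a check lane. The check columns accumulate the odd and even sums of the values entering from the left. Since they are grounded at both ends, their equations can be satisfied exactly when these values form a codeword. The check rows do the same for the top side.

If $B_p=0$, the code lanes transform $(\mathsf Ex,\mathsf Ey)$ into $(\mathsf Ex,\mathsf E(y+A_px))$. The case $A_p=0$ is symmetric. All interior values are linear functions of the entering ones. ∎

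We call the assignment in (b) the *filling* of the tile. By Lemma 1, the solutions of $\mathcal N_0$ correspond bijectively and linearly to those of $\mathcal N_J$.

### B. Repair of isolated defects.

**Lemma 2:** *Let $j<J$, let $Q$ be a $2\times2$ block of $j$-tiles, and let $\Omega$ be the union of the $(j+1)$-tiles that meet $Q$. Let $u$ be an assignment of $\mathcal N_0$. Suppose that every defect of $u$ in $\Omega$, or in a $(j+1)$-tile adjacent to $\Omega$, lies in $Q$. Then there is an assignment $z$, supported on interior edges of $\Omega$, such that $\partial z$ equals $\partial u$ on $Q$ and vanishes elsewhere.*

*Proof:* We work in $\mathcal N_j$, where $Q$ is a block of four cells. Lemma 1(a) gives a value to every edge of $\Omega$, except for the four inner edges of $Q$. These values satisfy the equations outside $Q$. Every outer side of $\Omega$ carries a codeword, because it is grounded or borders a defect-free tile.

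Starting from the left and top sides of $\Omega$, recompute the code lanes by (4), ignoring grounding. This does not involve the check lanes. Call the result $u^*$. As in Lemma 1, $u^*$ places a codeword on every side of every tile of $\Omega$, and the encoded values satisfy the equations of $\mathcal N_{j+1}$.

Let $\Delta$ be the given values minus $u^*$, on all code-lane edges except the inner edges of $Q$. We claim that $\Delta=0$. It satisfies (4) outside $Q$, it is a codeword on each outer side, and it vanishes on the left and top sides. Nonzero values can therefore only spread rightward and downward from $Q$.

Suppose that the two rows of $Q$ belong to different rows of tiles. To the right of $Q$, the upper of these rows receives $\Delta=0$ from above, so $\Delta$ is constant along it. This constant is the only possible nonzero symbol of a codeword on the right side of $\Omega$. It vanishes by (5), and so $\Delta$ vanishes on all edges of these cells. The same argument applies below $Q$ if its two columns belong to different columns of tiles.

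It remains to consider the tile containing the lower right cell of $Q$. We now know that $\Delta$ vanishes on its left and top sides, wherever defined. By symmetry, assume that this tile has $B_p=0$. Then $\Delta$ is constant along its horizontal code lanes, except across $Q$. On its right side, $\Delta$ is therefore supported on the rows of $Q$, and it vanishes by (5). Thus $\Delta=0$ on the horizontal code lanes. Consequently, $\Delta$ is constant along the vertical code lanes, except across $Q$, and (5) applied to the bottom side proves the claim.

On a grounded side inside $\Omega$, the codeword given by $u^*$ can now be nonzero only on inner edges of $Q$. By (5), it is zero. Lemma 1(b) therefore provides fillings of the tiles of $\Omega$ that agree with $u$ on the boundary of $\Omega$. Let $z$ be $u$ minus these fillings on $\Omega$, and zero elsewhere. ∎

### C. Counting defect patterns.

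A *pattern* is an array $s=\partial u$, where $u$ is an assignment of $\mathcal N_0$. Its size $|s|$ is the number of cells in its support. A nonzero pattern is *irreducible* if it is not the sum of two nonzero patterns with disjoint supports. Every pattern is a sum of irreducible patterns with disjoint supports. We fix one such decomposition and call its terms the *components*.

The *rank* of an irreducible pattern is the least $j<J$ for which its support has diameter at most $\ell_j/2$. If such a $j$ exists, the pattern is *small*. Otherwise it is *large*, and has rank $J$. For each small $s$ of rank $j$, Lemma 2 gives an assignment $z_s$ with $\partial z_s=s$. It is supported in the interior of a block of at most $2\times2$ tiles of level $j+1$, and this block contains the support of $s$.

**Theorem 1:** *There is an absolute constant $C_0\ge2$ such that the following hold, whenever $w$ is sufficiently large in terms of the number $G$ of cells of $\mathcal N_J$.*

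*(a) For every $t\ge0$, there is a set $\mathcal P_t$ of at most $C_0^t$ arrays of size $t$ that contains every size-$t$ sum of large irreducible patterns with disjoint supports. This set does not depend on the matrices of $\mathcal N_J$.*

*(b) For every edge $e$, at most $C_0^t$ small irreducible patterns of size $t$ have $z_s(e)\ne0$.*

*Proof:* Let $s$ be irreducible, with rank $j$, support $S$, and size $t$. Let $p\in S$ and $i\le j-2$. We claim that $S$ has a point whose distance from $p$ lies in $(\ell_i/2,\,3\ell_{i+1}]$.

Suppose not. The ball of radius $\ell_i/2$ about $p$ lies in a $2\times2$ block $Q$ of $i$-tiles, and all the tiles mentioned in Lemma 2 lie within distance $3\ell_{i+1}$ of $p$. By that lemma, the restriction of $s$ to the ball is a pattern. It is not all of $s$, since $S$ has diameter greater than $\ell_{j-1}/2>\ell_i$. This contradicts irreducibility.

The balls of radius $\ell_i/4$ about $p$ and about the new point are disjoint. Both lie within distance $\ell_{i+2}/4$ of $p$, since $\ell_{i+2}\ge20\ell_{i+1}$. By induction, for $i\le j$, every ball of radius $\ell_i/4$ centered in $S$ contains at least $2^{\lfloor i/2\rfloor}$ points of $S$. Such a ball lies in the $3\times3$ block of $i$-tiles around its center. Hence

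$$S\text{ meets at most }a_i=9t\,2^{-\lfloor i/2\rfloor}\text{ tiles of level }i,\qquad 0\le i\le j.\tag{7}$$

Given the occupied $i$-tiles, we can describe the occupied $(i-1)$-tiles by listing them parent by parent. Each entry records a position within the parent, and whether it is the last entry for that parent. There are at most $a_{i-1}$ entries, each with at most $2(m_i+4)^2\le2^{4i+11}$ values. The number of possibilities over all levels is at most

$$\prod_{i\ge1}2^{(4i+11)a_{i-1}}=C_1^t,$$

where $C_1$ is a finite absolute constant. Each support carries $8^t$ arrays.

For (a), let $\mathcal P_t$ consist of all arrays of size $t$ whose support satisfies (7) with $j=J$. This condition is preserved under disjoint sums. The occupied $J$-tiles can be chosen in at most $(G+1)^{a_J}$ ways, which is at most $2^t$ when $w$ is large. Thus $|\mathcal P_t|\le(16C_1)^t$.

For (b), the inequality $2^{\lfloor j/2\rfloor}\le t$ leaves at most $2t$ possible ranks. For each rank, the occupied $(j+1)$-tiles are among the nine around $e$. The count is therefore at most $2t\cdot2^9(8C_1)^t$. ∎

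### D. The Gibbs probability measure.

We give each assignment of $\mathcal N_0$ the energy $2|\partial u|$, so that

$$\pi(u)\propto\lambda^{|\partial u|},\qquad\lambda=e^{-2/T}.\tag{8}$$

To regard (8) as an image, let each cell own its right and bottom edges, and fold the cylinder flat. If there are $2N'$ columns, site $(i,k)$ holds the four values owned by cells $(i,k)$ and $(i,2N'+1-k)$. We call these values the *coordinates* of the site, so that $R=3^4$. A coordinate that corresponds to a grounded edge does not enter the energy, and is independent and uniform. The same is true of any sites added as padding.

The defect of a cell depends on the sites of one elementary square, and at most three cells need to be charged to any square. The local energies are therefore at most 6, and the field belongs to $\mathcal G$.

The measure $\pi$ is invariant under addition of a solution. Moreover, for every pattern $s=\partial z$,

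$$\pi\bigl(\partial u=s\text{ on the support of }s\bigr)\le\lambda^{|s|},\tag{9}$$

because on this event the injective map $u\mapsto u-z$ removes exactly $|s|$ defects.

## 4. A Lower Bound for Markov Mesh Based Sampling

Take $\mathcal N_J$ to have 7 rows and 8 columns, with all $B_p=0$. In the even rows, ground the left and right edges of every cell. In row $2a-1$, for $a=1,\dots,4$, put $A_p=I$ in column 1 and $A_p=(-1)^aI$ in column 3. All other $A_p$ are zero.

In a solution, row $2a-1$ carries a constant value $x_a\in\mathbb F^w$, and

$$\sum_a x_a=\sum_a(-1)^ax_a=0;\qquad\text{i.e.,}\quad x_3=-x_1,\quad x_4=-x_2.\tag{10}$$

The solution space $V$ has dimension $2w$. With $\ell=\ell_J$, the folded image has $7\ell\times4\ell$ sites.

The next lemma shows that, in small windows, $V$ has the zero sets of a larger space. Its use below resembles the linear algebra method in bootstrap percolation [20].

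**Lemma 3:** *There is a space $V'$ of assignments, of dimension $3w$, with the following property. For every $v'\in V'$ and every square window of side at most $\ell/2$ in the folded image, some $v\in V$ has the same zero coordinates as $v'$ in that window.*

*Proof:* Take any $x_1,\dots,x_4$ with sum zero, and put $y_a=x_1+\dots+x_a$, with $y_0=0$. Let row $2a-1$ carry $x_a$. Give its cell in column 1 the top and bottom values $y_{a-1},y_a$. Give its cell in column 3 the values $(-1)^ay_{a-1},(-1)^ay_a$. The other columns carry zero.

The equations hold everywhere except in the cells $(2a,3)$, where the vertical value changes sign. Fill all other tiles by Lemma 1(b). In tile $(2a,3)$, take the filling with vertical value $(-1)^ay_a$, and negate all values owned by its lower half. The resulting assignments form $V'$.

A window meets at most one odd row of tiles, and at most one of columns 1 and 3. Suppose that it meets row $2a-1$. Then it does not cross the middle of an even row. Its contents are thus determined by $x_a$ and by the top and bottom values $y,y'$ of one cell, in the same way as for a solution. These values satisfy (4), with $y=0$ if $a=1$, and $y'=0$ if $a=4$.

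Every such triple occurs in a solution. Indeed, by (10), each $x_a$ is individually arbitrary, which settles $a=1$ and $a=4$. For $a=2$, the pair $(y,x_2)=(\pm x_1,x_2)$ is arbitrary. For $a=3$, the pair $(x_3,y')=(-x_1,\pm x_2)$ is arbitrary.

Otherwise, the window meets only one even row. Up to the signs of coordinates, it then sees the filling of at most one vertical value. That value is arbitrary in a solution, since it has the form $\pm x_1$, $\pm x_1\pm x_2$, or $\pm x_2$. ∎

**Theorem 2:** *There are absolute constants $T_0,c,C>0$ with the following property. For every $r\ge1$ and all $M,N\ge Cr$, there is an $M\times N$ field in $\mathcal G$ such that, for every $0<T\le T_0$ and every Markov mesh $P$ of range $r$,*

$$D_{IS}(\pi,P)\ \ge\ \frac1{MN}\sum_{\mathbf h}\pi(\mathbf h)\ln\frac{\pi(\mathbf h)}{P(\mathbf h)}\ \ge\ \frac cr.\tag{11}$$

*Furthermore, if $K\le\exp(cMN/r)$, then $Z_P(K)\le Z/10$ with probability at least $4/5$.*

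*Proof:* Let $w$ be the least power of two that is at least $\max(8r,w_0)$, where $w_0$ is a large absolute constant. Pack the lattice with $8\ell\times8\ell$ blocks, and put an independent copy of the above field in the upper left corner of each. Distinct copies are more than $r$ apart. Let $W$ be $w$ times the number of copies. By (6), and for $C$ large, $W\ge w_0$ and $W\ge c'MN/r$, with $c'>0$ absolute. From now on, $V$ and $V'$ denote the direct sums over the copies. Their dimensions are $2W$ and $3W$.

Order the coordinates site by site, following the order of $P$. Then $P(\mathbf h)=\prod_ep_e(\mathbf h)$, where the conditional probability $p_e$ depends only on $h_e$ and on earlier coordinates within distance $r$. Let $F$ be the set of coordinates that occur as the first nonzero coordinate of an element of $V'$. By Gaussian elimination, $|F|=3W$. Define $\mathcal E$ to be the event that both of the following hold:

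1. The average of $p_e(\mathbf h)$ over $e\in F$ is at most $0.4$.
2. The restriction $\mathbf h|_F$ is within Hamming distance $|F|/1000$ of $V|_F$.

We show that $\pi(\mathcal E)\ge0.99$ and $P(\mathcal E)\le e^{-W/2}$.

*The first condition under $\pi$.* Divide each copy into 448 squares of side $\ell/4$. Put two elements of $F$ in the same class if they lie in corresponding squares of their copies. The $r$-neighborhood of a square has side at most $\ell/2$. For $e\in F$, Lemma 3 therefore gives a solution $v$, supported in the copy of $e$, which is nonzero at $e$ and vanishes at all earlier coordinates in the $r$-neighborhood of the square of $e$.

Adding $0$, $v$, or $2v$ preserves $\pi$, and the three resulting values of $p_e$ sum to one. These additions leave $p_{e'}$ unchanged for every earlier $e'$ in the same class. Hence $\mathbf E_\pi p_e=1/3$, and the variables in one class are uncorrelated. The average over $F$ has variance at most $448/|F|$. By Chebyshev's inequality, the first condition fails with probability at most $0.005$ when $w_0$ is large.

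*The second condition under $\pi$.* If the pattern of a copy has no large component, then subtracting $z_s$ for each component $s$ turns its assignment into a solution. In the other copies, use the zero solution. By (9) and Theorem 1, the resulting element of $V$ differs from $\mathbf h$ at a given $e\in F$ with probability at most

$$2\sum_{t\ge1}(C_0\lambda)^t\le4C_0\lambda,$$

provided that $C_0\lambda\le1/2$. By Markov's inequality, the second condition fails with probability at most $4000\,C_0\lambda$. This is at most $0.005$ when $T_0$ is small.

*The event under $P$.* On $\mathcal E$, the inequality of arithmetic and geometric means gives $\prod_{e\in F}p_e\le0.4^{3W}$. For each fixed value of $\mathbf h|_F$, the product $\prod_{e\notin F}p_e$ sums to one over the remaining coordinates. By the entropy bound for Hamming balls, the second condition allows at most $3^{2W}e^{0.01|F|}$ values of $\mathbf h|_F$. Thus

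$$P(\mathcal E)\le\bigl(9\cdot0.064\cdot e^{0.03}\bigr)^W\le e^{-W/2}.$$

The relative entropy in (11) is now at least $0.99\,W/2-\ln2$, by the data processing inequality. The first inequality in (11) is Jensen's.

Finally, the probability that some sample lies in $\mathcal E$ is at most $Ke^{-W/2}$, which is at most $0.1$ for $c$ small. The contribution to $Z_P(K)$ from samples outside $\mathcal E$ has mean at most $0.01Z$. It therefore exceeds $Z/10$ with probability at most $0.1$. ∎

By (3) and (11), the worst-case value over $\mathcal G$ of the best complexity coefficient of range $r$ is $\Theta(1/r)$, at each fixed $T\le T_0$. Optimizing the scanning order and all conditional probabilities gains at most a constant factor over independent strips.

## 5. A Lower Bound for General Algorithms

### A. Embedding a linear code.

We write $|x|$ for Hamming weight, and $d(x,\mathcal C)$ for the distance from $x$ to a code $\mathcal C$. Fix an even integer $\kappa\ge4$ with $3^\kappa\ge9C_0$.

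Let $\mathcal C\subset\mathbb F^n$ be a linear code, where $n$ is a sufficiently large power of two. Take $\mathcal N_J$ of width $n$, with one row and $\kappa$ columns. Ground only its top and bottom edges, and put all $B_p=0$. Choose the rows $g_1,\dots,g_{\kappa n}$ of the matrices $A_p$ independently and uniformly from the dual code $\mathcal C^\perp$. The resulting GRF can be constructed in polynomial time. By (6), it fits in an $N\times N$ image with $N=2\kappa n$.

Call a row or column of $\mathcal N_0$ a *data lane* if its number at every level $j$ lies in $\{1,\dots,m_j\}$. There are $n$ data rows and $\kappa n$ data columns. Induction on the refinement rule gives two facts:

* Every cell in a data row has $B=0$.
* In data column $k$, the coefficient $A$ equals $(g_k)_i$ at data row $i$, and vanishes at all other rows.

Let $x(u)\in\mathbb F^n$ be the values of the data rows on the left edges of the first column.

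**Theorem 3:** *Every word of $\mathcal C$ equals $x(v)$ for a solution $v$. With probability at least $1-3^{-n}$ over the construction, every assignment satisfies*

$$d(x(u),\mathcal C)\le|\partial u|,\tag{12}$$

*and, at every temperature with $e^{1/T}\ge2C_0$,*

$$\mathbf E_\pi\exp\bigl(d(x(u),\mathcal C)/T\bigr)\le2e^n.\tag{13}$$

*Proof:* The first assertion follows from Lemma 1(b), since every $A_p$ annihilates $\mathcal C$.

Let $\partial u=s$ and $x(u)=x$. A data row changes only at defects. The data rows therefore enter data column $k$ with values $x+\eta_k(s)$, where $|\eta_k(s)|\le|s|$. Summing along this column, which is grounded at both ends, gives

$$g_k\cdot\bigl(x+\eta_k(s)\bigr)=\zeta_k(s),\qquad k=1,\dots,\kappa n.\tag{14}$$

Here $\eta_k(s)$ and $\zeta_k(s)$ are signed sums of entries of $s$. They do not depend on the vectors $g_k$.

Fix $x$ and $s\in\mathcal P_t$ with $t<d(x,\mathcal C)$. None of the vectors $x+\eta_k(s)$ belongs to $\mathcal C$, so (14) holds with probability $3^{-\kappa n}$. By Theorem 1(a), the collection of such pairs $(x,s)$ does not depend on the $g_k$, and it has at most $(3C_0)^n$ members. With probability at least $1-3^{-n}$, none of them satisfies (14). In that case, (12) holds whenever $\partial u$ is a disjoint sum of large irreducible patterns.

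Now let $u$ be arbitrary, and let $s_0$ be the sum of the large components of $\partial u$. Subtracting $z_s$ for each small component $s$ gives an assignment with pattern $s_0$. Since $z_s$ does not extend around the cylinder, every data row on which it is nonzero contains a defect of $s$. Hence $|x(z_s)|\le|s|$. Let $\mathcal S$ be the set of small irreducible patterns with $x(z_s)\ne0$. We obtain

$$d(x(u),\mathcal C)\le|s_0|+\sum_{\text{components }s\in\mathcal S}|s|,\tag{15}$$

which proves (12).

For (13), sum over all possible $s_0$ and all possible sets of components in $\mathcal S$, and apply (9) to their disjoint sum. Since $\lambda e^{1/T}=e^{-1/T}\le1/(2C_0)$, Theorem 1 bounds the expectation by

$$\Bigl(\sum_{t\ge0}C_0^te^{-t/T}\Bigr)\prod_{s\in\mathcal S}\bigl(1+e^{-|s|/T}\bigr)\le2\exp\Bigl(n\sum_{t\ge1}2^{-t}\Bigr)=2e^n.\qquad∎$$

The parity checks are used twice in this proof. They control the thermal noise in (13). They also reduce the number of relevant defect patterns from roughly $n^{t}$ to $C_0^t$, which is why $O(n)$ random equations suffice.

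### B. The reduction.

The next lemma is a form of the result of [18]. We include a proof, whose last step uses the indicator encoding of [21].

We need the following consequence of the Garcia–Stichtenoth tower [22] and the algorithm of [23]. For every length $\mu=8\cdot9^k$, one can construct in polynomial time a linear code $\mathcal B\subset\mathbb F_{81}^{\mu}$ of dimension at least $\mu/8$, such that the span $\mathcal B^{*2}$ of the coordinatewise products of pairs of its words has minimum distance at least $\mu/2$. This is the one-point code of degree $\mu/4$ on a curve of genus at most $\mu/8$.

**Lemma 4:** *A 3-CNF formula with $\nu$ variables and clauses can, in polynomial time, be either refuted or transformed into a linear code $\mathcal C\subset\mathbb F^n$, a vector $b$, and an integer $\mu=\Theta(\nu)$. Here $n$ is a power of two with $81^2\mu\le n\le2\cdot81^2\mu$. If the formula is satisfiable, then $d(b,\mathcal C)=\mu$. Otherwise, $d(b,\mathcal C)\ge3\mu/2$.*

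*Proof:* Use one product to make each variable Boolean, and two products for each clause. This expresses satisfiability over $\mathbb F_{81}$ by at most $2\nu$ equations $\gamma_i=\alpha_i\beta_i$, together with affine equations in the $\alpha_i,\beta_i,\gamma_i$. Take the least admissible $\mu\ge16\nu$, and identify these indices $i$ with part of an information set of $\mathcal B$.

Introduce unknowns $x_{i,a,a'}\in\mathbb F$, for $1\le i\le\mu$ and $a,a'\in\mathbb F_{81}$, and put

$$(\alpha_i,\beta_i,\gamma_i)=\sum_{a,a'}x_{i,a,a'}\,(a,a',aa').$$

Require that $\sum_{a,a'}x_{i,a,a'}=1$ for every $i$, that $\alpha,\beta\in\mathcal B$ and $\gamma\in\mathcal B^{*2}$, and that the affine equations hold. Pad with zero coordinates to a power of two. These conditions are affine over $\mathbb F$.

A satisfying assignment yields a vector $x$ with exactly one nonzero entry for each $i$, and no feasible vector has smaller weight. In particular, inconsistent conditions refute the formula. Otherwise, write the feasible set as $b+\mathcal C$. Its minimum weight is $d(b,\mathcal C)$.

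If the formula is unsatisfiable, then for every feasible $x$ the vector $(\gamma_i-\alpha_i\beta_i)_i$ is a nonzero word of $\mathcal B^{*2}$. It has at least $\mu/2$ nonzero positions, and $x$ has at least two nonzero entries at each of them. ∎

**Theorem 4:** *Assume randomized ETH. There are constants $T_0,c>0$ such that, for every fixed $0<T\le T_0$, no randomized algorithm running in time $O(2^{cN})$ returns, for every $N\times N$ field in $\mathcal G$, an estimate $\hat Z$ with*

$$\Pr\bigl[\,|\ln\hat Z-\ln Z|\le cN\,\bigr]\ge2/3.\tag{16}$$

*Proof:* Apply Lemma 4 and then Theorem 3, and assume that (13) holds. Let $Z_0$ be the partition function of the resulting field $\pi$. Let $Z_1$ be that of the field with energy $2|\partial u|+|x(u)-b|$, which also belongs to $\mathcal G$. Write $X=x(u)$ and $d^*=d(b,\mathcal C)$. Then

$$Z_1/Z_0=\mathbf E_\pi e^{-|X-b|/T}.$$

Since $|X-b|\ge d^*-d(X,\mathcal C)$, inequality (13) gives $Z_1/Z_0\le2e^ne^{-d^*/T}$.

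The law of $X$ is invariant under addition of words of $\mathcal C$. Average over these words, keep the largest term, and apply Jensen's inequality and (13). This gives

$$Z_1/Z_0\ge3^{-n}\,\mathbf E_\pi e^{-(d^*+d(X,\mathcal C))/T}\ge3^{-n}e^{-d^*/T}/(2e^n).$$

Therefore

$$\bigl|\ln Z_0-\ln Z_1-d^*/T\bigr|\le3n.\tag{17}$$

Suppose that an algorithm satisfies (16), with $c\le1/(4\kappa)$. By taking medians of a constant number of runs, we obtain both logarithms within $n/2$, with probability at least $0.9$. By (17), we then know $d^*/T$ within $4n$. The two cases of Lemma 4 differ by at least $n/(4\cdot81^2T)$, which exceeds $9n$ when $T_0$ is small. We have thus decided satisfiability in time $2^{2c\kappa n}\operatorname{poly}(n)$, where $n=O(\nu)$. For $c$ small, this contradicts the hypothesis. ∎

Taking $\delta=c/N$, we see that no algorithm estimates $(\ln Z)/N^2$ within $\delta$ in time $2^{o(1/\delta)}\operatorname{poly}(N)$. This matches (3).

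### C. Three consequences.

Each of the following assumes randomized ETH. In the first two, $T\le T_0$ is fixed.

*Algorithms [B].* By Theorem 4 of [1], $O(N^8)$ exact Gibbs samples, at temperatures not below $T$, suffice for (16). Any exact sampler for $\mathcal G$ that covers these temperatures therefore has worst-case cost $2^{\Omega(N)}$. The transfer matrix method samples at cost $2^{O(N)}$.

*Partially observed images.* The bound holds for the likelihood of a single homogeneous model, with only the observation as input. Let $\sigma^{(1)},\dots,\sigma^{(k)}$ be the finitely many LTFs allowed in $\mathcal G$. Let the hidden sites be independent and uniform. Given the hidden image, let each site independently emit symbol $a$ with probability $\sigma^{(a)}/(2k)$, evaluated on its elementary square, and symbol $0$ otherwise. This is a positive, homogeneous degradation of the form (7) in [1]. The observation that lists the LTFs of a given field has likelihood $Z/(162k)^{N^2}$, so Theorem 4 applies to it.

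*Zero temperature.* No $(1-\delta)$-approximation scheme for maximum independent sets in planar graphs runs in time $2^{o(1/\delta)}$ times a polynomial.

To see this, regard the equations of each cell, and each equality $x(u)_i=b_i$, as one constraint. By (12), the least possible number of violated constraints is exactly $d^*$. As in [24], form a graph whose vertices are the satisfying assignments of the individual constraints, and join inconsistent pairs. Its independence number is the number of constraints minus $d^*$.

The folded image gives a drawing of this graph with bounded degrees, bounded edge lengths, and boundedly many vertices per site. The drawing thus has $O(N^2)$ crossings. The gadget of [25] replaces a crossing by a fixed planar graph and raises the independence number by a known constant. We obtain a planar graph on $O(N^2)$ vertices. An approximation with $\delta$ equal to a small multiple of $1/N$ then separates the two cases of Lemma 4. For this problem, and under the randomized hypothesis, this closes the gap between [6] and [7].

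## 6. Conclusions

We have constructed second-order GRFs with bounded LTFs that enforce an arbitrary linear code of length $n$ on an image of side $O(n)$, at a temperature independent of $n$. For *Algorithms [A-1]*, the construction shows that the best worst-case complexity coefficient of a range-$r$ Markov mesh is $\Theta(1/r)$. Under randomized ETH, it shows that no estimator improves the order of the exponent of the exact transfer matrix method. This includes *Algorithms [B]*, once their samples are paid for.

These are worst-case statements. The fields are non-homogeneous and have 81 states, and the constants $T_0$ and $c$ given by the proofs are very small. The results therefore do not conflict with the favorable simulations in [1]. Theorem 2 does not cover scanning orders that depend on the sampled values, or meshes with a few parents at arbitrary distances.
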